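# Learning Quantum Gaussian Graphical Models of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical Gaussian or Ising model on $m$ variables can be learned to entrywise accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log m$ samples. No degree bound is needed, only a bound $\lambda$ on the total interaction strength at each variable, and the power of $1/\varepsilon$ does not depend on $\lambda$. Guarantees logarithmic in $m$ for the quantum analogue, the thermal state of a quadratic Hamiltonian, have required bounded degree. We remove this requirement for bosons and fermions, and find that the classical picture fails. A polynomial-time estimator succeeds with $\varepsilon^{-O(1+\lambda)}\log m$ copies. Conversely, every estimator needs $\min\{m^{\Omega(1)},\varepsilon^{-\Omega(\lambda)}\}$ copies, even to detect one specified edge with arbitrary entangled measurements. The optimal power of $1/\varepsilon$ therefore grows linearly with the inverse temperature. For bosons with $\lambda<\pi$, our estimator attains the optimal count $\Theta(\varepsilon^{-2}\log m)$. The lower bound comes from a truncated harmonic oscillator, which yields Hamiltonians that are far apart although all of their correlations nearly coincide.

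## 1 Introduction

Graphical models are useful in high dimensions because their parameters can be recovered from far fewer samples than there are variables. For classical models, the quantity that makes this possible is the *width* $\lambda$: the largest sum of absolute couplings at one variable, with the inverse temperature absorbed into the couplings. Bounded width allows each variable to interact with all the others. It covers sparse, long-range and mean-field models at once.

The quantum version of the problem is to learn a Hamiltonian from copies of its thermal state. Its most basic case is that of quadratic Hamiltonians, whose thermal states are the quantum counterparts of Gaussian graphical models. We ask whether bounded width alone allows these states to be learned from $\mathrm{poly}(1/\varepsilon)\log m$ copies, with a polynomial of fixed degree as in the classical case.

**Past work:** For classical Gaussian models with bounded variances, the estimator of Cai, Liu and Luo [5] has entrywise error $\varepsilon$ with $O_\lambda(\varepsilon^{-2}\log m)$ samples. For Ising models, $\tilde O_\lambda(\varepsilon^{-4}\log m)$ samples suffice [15, 21]. In both cases a lower temperature changes only the constant.

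For quantum spin systems, polynomial sample complexity was proved in [1], and optimal high-temperature bounds in [11]. Polynomial-time algorithms at every temperature appear in [2, 16], and sample complexity logarithmic in $m$ at every temperature in [6]. These works assume a lattice or an interaction graph of bounded degree. Several of their bounds have a dependence on $\varepsilon$ that worsens as the temperature falls, but the lower bound of [11] is only quadratic in $1/\varepsilon$. Width-type assumptions have been used when the learner has access to real-time dynamics [3].

The closest work is that of Fanizza, Rouzé and Stilck França [10]. They learn bosonic Gaussian Hamiltonians from heterodyne data by inverting local windows of the covariance matrix. Their sample complexity is logarithmic in $m$ and nearly quadratic in $1/\varepsilon$, with constants that grow with the degree. Tomography of unstructured Gaussian states needs no degree bound, but uses polynomially many copies in $m$ [7, 8]. Under bounded width alone, we know of no earlier bound logarithmic in $m$ at all temperatures, and no lower bound beyond the quadratic power of $1/\varepsilon$.

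**Our contributions:** Let $p(\lambda)$ be the infimum of the exponents $p$ for which $O(\varepsilon^{-p}\log 2m)$ copies suffice at width $\lambda$, with a constant independent of $m$ and $\varepsilon$. We determine its order of growth.

**Theorem 1.1 (Informal).** *For bosonic and for fermionic Gaussian states,*
$$p(\lambda)=\Theta(1+\lambda).$$
*The upper bound is attained in polynomial time with no knowledge of the interaction graph. The lower bound holds for arbitrary joint measurements, and remains true when $\log 2m$ is replaced by $m^{o(1)}$. For bosons, $p(\lambda)=2$ whenever $\lambda\le\pi$.*

For the upper bound, we write the Hamiltonian as an integral of inverses of shifted covariance matrices. The columns of these inverses can have very large $\ell_1$ norm. We approximate them by vectors of moderate $\ell_1$ norm and pay only the square of the approximation error.

For the lower bound, we build matrices $J$ and $P$ of bounded width that satisfy $[J,P]=2\pi iP$ up to very small entries. The matrix exponential is blind to such a perturbation. A flow driven by $P$ then changes the Hamiltonian while changing the correlations appreciably only on large groups of modes. Random signs conceal those groups from any measurement.

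Section 2 defines the model and the estimator. Section 3 proves the upper and lower bounds, and Section 4 discusses what remains open. The auxiliary lemmas are proved in Appendix A.

**Notation:** We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $|A|_\infty$ for the largest modulus of an entry. The width $\|A\|_w$ is the largest $\ell_1$ norm of a row or column. It is submultiplicative and dominates $\|A\|$. Positive constants $c_\lambda$ and $C_\lambda$ depend only on $\lambda$.

## 2 Background and problem set-up

Each model has $m$ modes and a $2m\times2m$ parameter matrix $H$. The formulas (1) and (2) below are standard [4, 9, 18].

*Bosons.* The quadratures $r=(x_1,\dots,x_m,p_1,\dots,p_m)$ satisfy $[r_j,r_k]=Z_{jk}$, where $Z=i\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. For real symmetric $H\succ0$, the thermal state is $\rho_H\propto\exp(-\frac12r^\top Hr)$. Its covariance $V_{jk}=\operatorname{tr}\rho_H(r_jr_k+r_kr_j)$ satisfies
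$$V=\coth(ZH/2)\,Z,\qquad V\pm Z\succ0. \tag{1}$$
Heterodyne detection of one copy returns a sample of $N(0,(V+I)/2)$.

*Fermions.* Let $\gamma_1,\dots,\gamma_{2m}$ be Majorana operators. For Hermitian $H$ with purely imaginary entries, the thermal state is $\rho_H\propto\exp(-\frac14\gamma^\top H\gamma)$, and
$$\operatorname{tr}\rho_H\gamma_j\gamma_k=(I+\Gamma)_{jk},\qquad \Gamma=\tanh(H/2). \tag{2}$$

The parameter space is
$$\mathcal F_\lambda=\{H:\|H\|_w\le\lambda\}.$$
For bosons we also require $\max_jV_{jj}\le E$, for a fixed $E\ge\coth(\lambda/4)$. This is the analogue of bounded variances. We assume no bound on the degree or the condition number.

For $0<\varepsilon<1/2$, let $n^*(m,\lambda,\varepsilon)$ be the least $n\ge1$ with the following property: some measurement of $\rho_H^{\otimes n}$ returns $\hat H$ with $|\hat H-H|_\infty\le\varepsilon$ with probability at least $2/3$, for every $H\in\mathcal F_\lambda$.

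### 2.1 Estimation procedure

For $-1<t<1$ define
$$\varphi_t(x)=\frac{\sinh(x/2)}{\cosh(x/2)-t\sinh(x/2)},\qquad\text{so that}\qquad\int_{-1}^1\varphi_t(x)\,dt=x .$$
Put $B_t=V-tZ$ for bosons and $B_t=I-t\Gamma$ for fermions. Both matrices are positive definite. By (1) and (2), $B_t^{-1}$ equals $Z\varphi_t(ZH)$ and $I+t\varphi_t(H)$, respectively. Hence
$$H=\int_{-1}^1B_t^{-1}\,dt\quad\text{(bosons)},\qquad H=\int_{-1}^1\frac{B_t^{-1}-I}{t}\,dt\quad\text{(fermions)}. \tag{3}$$

With $O(\log m)$ copies we know $B_t$ only entrywise, so we cannot invert it directly. We replace $b^*B^{-1}b$ by the restricted inverse
$$q_R(B,b)=\max_{y\in\mathbb C^{2m},\ \|y\|_1\le R}\ \{2\operatorname{Re}b^*y-y^*By\}.$$
The $\ell_1$ constraint acts as a window around the support of $b$, selected by the data. The tuning parameters are
$$S=\frac1{2\pi}\log\frac{54e^{2\lambda}}{\varepsilon},\quad \Lambda_S=1+\int_0^Se^{(\lambda-\pi)s}ds,\quad R=e^\lambda\min\{10\Lambda_S,\,2\sqrt m\},\quad\delta=\frac{\varepsilon}{18R^2}. \tag{4}$$

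> **Algorithm 1 (Integrated restricted inversion).**
>
> 1. Estimate $V$ (bosons) or $\Gamma$ (fermions) to entrywise accuracy $\delta$.
> 2. Find a Hermitian $\tilde V$ with $\tilde V\pm Z\succeq0$, or a Hermitian $\tilde\Gamma$ with $\|\tilde\Gamma\|\le1$, within entrywise distance $2\delta$ of that estimate. Use it to form $\tilde B_t$. If none is found, return $0$.
> 3. For each test vector $b=e_j$, or $b=e_j+\omega e_k$ with $j\ne k$ and $\omega^4=1$, compute
> $$Q(b)=\int_{-1}^1q_R(\tilde B_t,b)\,dt\ \ \text{(bosons)},\qquad Q(b)=\int_{-1}^1\frac{q_R(\tilde B_t,b)-\|b\|_2^2}{t}\,dt\ \ \text{(fermions)}$$
> to within $\varepsilon/3$.
> 4. Return $\hat H_{jj}=Q(e_j)$ and $\hat H_{jk}=\frac14\sum_{\omega^4=1}\bar\omega\,Q(e_j+\omega e_k)$.

### 2.2 Implementation details

Only Step 1 uses the state. Let $\zeta\le1/3$ be its allowed failure probability.

For bosons, take heterodyne outcomes $y_1,\dots,y_n$ and form $\frac2n\sum_iy_iy_i^\top-I$. Bernstein's inequality and a union bound show that $O(E^2\delta^{-2}\log(2m/\zeta))$ copies suffice.

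For fermions, the observables $O_{jk}=i\gamma_j\gamma_k$ do not all commute, and we use the two-stage protocol of King, Gosset, Kothari and Babbush [14]. The two-copy observables $O_{jk}\otimes O_{jk}$ do commute, and their means are $|\Gamma_{jk}|^2$. Estimate these means to within $\delta^2/4$, and keep the pairs whose estimate is at least $3\delta^2/4$. Discarded entries have modulus below $\delta$ and are set to zero.

Since $\|\Gamma\|\le1$, the retained pairs form a graph of degree at most $2/\delta^2$. Its edges split into at most $4/\delta^2$ matchings. The observables within a matching commute and can be measured together. The two stages use $O(\delta^{-4}\log(2m/\zeta))$ copies.

### 2.3 Complexity details

Step 2 is a semidefinite program, which is feasible with slack when Step 1 succeeds. It ensures $\tilde B_t\succeq0$, so each $q_R(\tilde B_t,b)$ is the value of a convex program.

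As a function of $t$, this value is convex and $R^2$-Lipschitz. For fermions it equals $\|b\|_2^2$ at $t=0$, because $R\ge2$. The fermionic integrand is therefore monotone and bounded by $R^2$. In both models the integrand has total variation at most $2R^2$.

Use the midpoint rule with an even number $T\ge24R^2/\varepsilon$ of cells, and solve each program to accuracy $\varepsilon/(12T)$. The numerical error is then at most $\varepsilon/3$. We can take $T=O(1/\delta)$, so the running time is polynomial in $m$ and the number of copies.

## 3 Optimality of the precision exponent

We first bound the error of Algorithm 1. We then show, by a testing argument, that no estimator avoids an exponent linear in $\lambda$.

### 3.1 Upper bound in the entrywise norm

**Theorem 3.1.** *Let $\lambda\neq\pi$ and $\mathcal N=\min\{\varepsilon^{-\max(1,\lambda/\pi)},\,m/\varepsilon\}$. For every $H\in\mathcal F_\lambda$, Algorithm 1 achieves $|\hat H-H|_\infty\le\varepsilon$ with probability at least $1-\zeta$, using at most*
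$$C_\lambda E^2\mathcal N^2\log(2m/\zeta)\ \ \text{copies for bosons},\qquad C_\lambda\mathcal N^4\log(2m/\zeta)\ \ \text{copies for fermions}.$$
*For $\lambda=\pi$, the same holds with $\mathcal N=\varepsilon^{-1}\log^2(1/\varepsilon)$.*

#### 3.1.1 Proof of Theorem 3.1

The first lemma says that restricting an inverse has a second-order cost. It is a variational form of the Schur-complement estimate that Hu and Negahban [12] proved for windows of a bandable precision matrix.

**Lemma 3.2.** *Let $B\succ0$, let $\tilde B$ be Hermitian, and put $y_0=B^{-1}b$. For every $y$ with $\|y\|_1\le R$,*
$$|q_R(\tilde B,b)-b^*B^{-1}b|\le R^2|\tilde B-B|_\infty+(y-y_0)^*B(y-y_0).$$

The second lemma supplies the vector $y$. The number $\pi$ enters as the distance from the real axis to the nearest poles of $\varphi_t$.

**Lemma 3.3.** *For each $t\in(-1,1)$ and $S\ge0$ there is a function $\psi$, holomorphic near the disc $|z|\le\lambda$, such that*

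1. *$\|\psi(K)\|_w\le4e^\lambda\Lambda_S$ for every matrix $K$ with $\|K\|_w\le\lambda$;*
2. *$|\varphi_t(x)-\psi(x)|\le3e^{\lambda/2-\pi S}\,|\sinh(x/2)|$ for $x\in[-\lambda,\lambda]$.*

Assume that Step 1 succeeds, so that the matrix found in Step 2 has entrywise error at most $3\delta$. Fix $t$ and a test vector $b$. Then $\|b\|_1\le2$ and $\|b\|_2^2\le2$. Write $g=\varphi_t-\psi$ and $y_0=B_t^{-1}b$. Suppose first that $R=10e^\lambda\Lambda_S$.

*Bosons.* Let $K=ZH$, so that $\|K\|_w\le\lambda$. Take $y=Z\psi(K)b$, which has $\|y\|_1\le R$. The matrix $K_0=H^{1/2}KH^{-1/2}=H^{1/2}ZH^{1/2}$ is Hermitian and invertible, with spectrum in $[-\lambda,\lambda]$. Using $B_tZ=\coth(K/2)-tI$ and $Z=HK^{-1}$, we obtain
$$(y-y_0)^*B_t(y-y_0)=b^*H^{1/2}\,w(K_0)\,H^{1/2}b,\qquad w(x)=|g(x)|^2\,\frac{\coth(x/2)-t}{x}.$$
Since $|\coth(x/2)-t|\le2|\coth(x/2)|$, Lemma 3.3 gives $|w(x)|\le9e^{\lambda-2\pi S}\sinh(\lambda)/\lambda$. Also $b^*Hb\le2\lambda$. The quadratic term in Lemma 3.2 is therefore at most $9e^{2\lambda-2\pi S}$.

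*Fermions.* Take $y=b+t\psi(H)b$, which again has $\|y\|_1\le R$. Since $\|B_t\|\le2$, the quadratic term is at most
$$2t^2\|g(H)\|^2\|b\|_2^2\le9t^2e^{2\lambda-2\pi S}.$$
Here $|\tilde B_t-B_t|_\infty\le3|t|\delta$, so both error terms absorb the factor $1/t$ in (3).

If instead $R=2e^\lambda\sqrt m$, take $y=y_0$. On $[-\lambda,\lambda]$ we have $|\varphi_t(x)/x|\le(e^\lambda-1)/(2\lambda)$. For fermions this gives $\|B_t^{-1}\|\le e^\lambda$ directly. For bosons it gives the same bound through $B_t^{-1}=H^{1/2}K_0^{-1}\varphi_t(K_0)H^{1/2}$. Thus $\|y_0\|_1\le\sqrt{2m}\,\|y_0\|_2\le R$, and the quadratic term vanishes.

In every case, integrating Lemma 3.2 and using (3) and (4) yields
$$|Q(b)-b^*Hb|\le6R^2\delta+18e^{2\lambda-2\pi S}+\varepsilon/3=\varepsilon .$$
Step 4 is the polarization identity, so $|\hat H-H|_\infty\le\varepsilon$.

It remains to count copies. The quantity $\Lambda_S^2$ is at most $C_\lambda$ for $\lambda<\pi$, at most $C\log^2(1/\varepsilon)$ for $\lambda=\pi$, and at most $C_\lambda\varepsilon^{1-\lambda/\pi}$ for $\lambda>\pi$. Hence $1/\delta\le C_\lambda\mathcal N$, and Section 2.2 completes the proof. ∎

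### 3.2 Lower bound in the entrywise norm

In a classical Gaussian model, the parameter is itself the inverse covariance. Lemma 3.2 then applies with $y=y_0$ and $R=2\lambda$. The next theorem shows that the growth of $R$ in the quantum case reflects a real loss of information.

**Theorem 3.4.** *The following bounds hold for both bosons and fermions.*

*(a) If $\lambda\ge35$, then*
$$n^*(m,\lambda,\varepsilon)>\frac{\Theta}{800},\qquad \Theta=\min\left\{\left(\frac{3m}{8}\right)^{3/8},\ \left(\frac{e^{-2\lambda}}{48\,\varepsilon}\right)^{\lambda/400}\right\}.$$
*This many copies are needed even to decide whether the coupling between two specified modes is zero or at least $3\varepsilon$.*

*(b) For every $\lambda>0$ and $\varepsilon\le\lambda/6$, we have $n^*(m,\lambda,\varepsilon)\ge c_\lambda\,\varepsilon^{-2}\log 2m$.*

**Number-conserving models:** Our hard instances have the form $\sum_{j,k}h_{jk}c_j^\dagger c_k$, where the $c_j$ are annihilation operators and $h$ is an $m\times m$ Hermitian matrix. Writing $h=A+iA'$ with $A,A'$ real, the parameter is
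$$H=\begin{pmatrix}A&-A'\\A'&A\end{pmatrix}\ \ \text{(bosons)},\qquad H=i\begin{pmatrix}A'&A\\-A&A'\end{pmatrix}\ \ \text{(fermions)}. \tag{5}$$
Let $\sigma=-1$ for bosons and $\sigma=+1$ for fermions, and put
$$f(x)=(e^x+\sigma)^{-1}.$$
The thermal state is determined by its correlation matrix $C=f(h)$, and we denote it by $\rho[C]$. For bosons, the diagonal entries of $V$ are the numbers $1+2C_{jj}$.

**Construction of the hard family:** Fix an integer $N\ge1$. Choose disjoint cells of modes, indexed by levels $k=0,\dots,N$, where cell $k$ has $2\cdot4^k$ modes. Cell $0$ consists of modes $1$ and $2$. This is possible when $m\ge\frac83 4^N$.

For $s\in\{\pm1\}^m$, let $U_s:\mathbb C^{N+1}\to\mathbb C^m$ be the isometry whose $k$th column is the normalized restriction of $s$ to cell $k$. For a matrix $A$ indexed by levels, define
$$\|A\|_*=\max\Big\{\max_k\sum_l2^{l-k}|A_{kl}|,\ \max_l\sum_k2^{k-l}|A_{kl}|\Big\},\qquad |A|_*=\max_{k,l}2^{-k-l}|A_{kl}|.$$
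Then $\|A\|_*=\|U_sAU_s^*\|_w$ and $|A|_*=2|U_sAU_s^*|_\infty$. It follows that $\|I\|_*=1$ and
$$\|A\|\le\|A\|_*,\qquad\|AB\|_*\le\|A\|_*\|B\|_*,\qquad|ABC|_*\le\|A\|_*\,|B|_*\,\|C\|_*. \tag{6}$$

For part (a), set $\nu=\lambda/5\ge7$ and $\theta=e^{-2\lambda}/8$.

**Lemma 3.5.** *There are a real symmetric matrix $J_0$ and a Hermitian matrix $P$ on $\mathbb C^{N+1}$ such that*
$$(J_0)_{00}=4\nu,\qquad\|J_0-4\nu I\|_*\le\nu-1,\qquad\|P\|_*\le\theta,\qquad P\succeq\eta I,$$
*where $\eta=\theta\exp\!\big(-\frac{45\pi N}{4(\nu-1)}\big)$, and*
$$\big|[J_0,P]-2\pi iP\big|_*\le2\pi\theta(N+1)4^{-N}.$$

The separation of scales is the point: $\eta$ decays like $e^{-O(N/\lambda)}$, while the residual decays like $4^{-N}$. The proof uses a commutator that is entrywise close to the identity. Such commutators have been studied in operator norm by Popa [17] and Tao [19].

A linear perturbation of $J_0$ would not be enough, since its second-order effect on the correlations could be far larger than $4^{-N}$. The next lemma controls all orders.

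**Lemma 3.6.** *There is a Hermitian matrix $J_1$ such that*
$$\|J_1-J_0\|_*\le\tfrac12,\qquad J_1-J_0\succeq\eta I,\qquad|f(J_1)-f(J_0)|_*\le2e^{-\lambda}(N+1)4^{-N}.$$

For $t\in\{0,1\}$ define
$$h_{t,s}=4\nu I+U_s(J_t-4\nu I)U_s^*. \tag{7}$$
By (6), its spectrum lies in $[3\nu,5\nu]$. Since $J_0$ is real, the corresponding matrix (5) has width at most $4\nu+(\nu-1)+\sqrt2/2\le\lambda$. For bosons it is positive definite, and $V_{jj}\le\coth(3\nu/2)\le E$. All these models therefore belong to $\mathcal F_\lambda$.

#### 3.2.1 Proof of Theorem 3.4(a)

Suppose that $1\le n\le\Theta/800$. Set
$$j=\lfloor\log_8\Theta\rfloor,\qquad L=3j,\qquad N=4j .$$
Then $j\ge3$ and $n\le2^L/100$. Also $4^N=(8^j)^{8/3}\le3m/8$, so the cells fit.

Call the cells with $k\le L$ *visible* and the others *hidden*. Let $s$ equal $+1$ on the visible cells and have independent uniform signs elsewhere. The task is to recover $t$ from $n$ copies of the thermal state of $h_{t,s}$.

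*The two hypotheses are separated.* The coupling between modes $1$ and $2$ is $((J_t)_{00}-4\nu)/2$. It is zero for $t=0$ and at least $\eta/2$ for $t=1$. Since $\nu-1\ge6\lambda/35$ and $45\pi\cdot35/6<400\log8$,
$$\frac\eta2=\frac\theta2e^{-45\pi j/(\nu-1)}\ge\frac\theta2\,(8^j)^{-400/\lambda}\ge\frac\theta2\cdot48\,\varepsilon e^{2\lambda}=3\varepsilon .$$
By (5), an $\varepsilon$-accurate estimate of $H$ determines $t$.

To compare the states, we use a quantum version of the second-moment method for mixtures [13], based on a quantum $\chi^2$-divergence as in [20]. Let $\mathcal C$ be the set of Hermitian $m\times m$ matrices with spectrum in $[f(5\nu),f(3\nu)]$.

**Lemma 3.7.** *Let $\bar C\in\mathcal C$. Let $C,C'$ be independent draws from a finitely supported distribution on $\mathcal C$, and put*
$$X=(I-\sigma\bar C)^{-1}(C-\bar C)\,\bar C^{-1}(C'-\bar C).$$
*Then*
$$\big\|\mathbb E\,\rho[C]^{\otimes n}-\rho[\bar C]^{\otimes n}\big\|_{\rm tr}^2\le\mathbb E\,|\det(I+\sigma X)|^{\sigma n}-1.$$

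Matrices in $\mathcal C$ satisfy
$$\|C-\bar C\|\le2e^{-3\nu},\qquad\|\bar C^{-1}\|\le2e^{5\nu},\qquad\|(I-\sigma\bar C)^{-1}\|\le2. \tag{8}$$
The product of these bounds over the four factors of $X$ is $16e^{-\nu}\le1/4$. We will also use the fact that every matrix $Y$ with $\|Y\|\le1/2$ satisfies
$$|\det(I+\sigma Y)|^\sigma\le e^{2\|Y\|_{\rm tr}}. \tag{9}$$
Indeed, each eigenvalue $z$ has $|1+\sigma z|^\sigma\le e^{2|z|}$, and the moduli of the eigenvalues sum to at most $\|Y\|_{\rm tr}$.

*The hidden cells cannot be detected.* Let $\Pi$ project onto levels $0,\dots,L$, and put $F_t=f(J_t)-f(4\nu)I$. Define
$$C_{t,s}=f(h_{t,s})=f(4\nu)I+U_sF_tU_s^*,\qquad\bar C_t=f(4\nu)I+U_s\Pi F_t\Pi U_s^*.$$
The matrix $\bar C_t$ does not depend on $s$. It is the direct sum of the visible principal submatrix of $C_{t,s}$ and $f(4\nu)I$, so it lies in $\mathcal C$.

Fix $t$ and write $F=F_t-\Pi F_t\Pi$, so that $C_{t,s}-\bar C_t=U_sFU_s^*$. Apply Lemma 3.7 with independent sign vectors $s,s'$. By cyclicity, $\det(I+\sigma X)=\det(I+\sigma Y)$, where
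$$Y=W_2FW_1F,\qquad W_1=U_s^*\bar C_t^{-1}U_{s'},\qquad W_2=U_{s'}^*(I-\sigma\bar C_t)^{-1}U_s .$$
Let $o_k$ be the inner product of the $k$th columns of $U_s$ and $U_{s'}$. Because $\bar C_t$ is scalar outside the visible cells, each $W_i$ splits as $W_i^{\rm v}+W_i^{\rm h}$. Here $W_i^{\rm v}=\Pi W_i\Pi$, and $W_i^{\rm h}$ is $\operatorname{diag}(o_k)_{k>L}$ times a scalar that obeys the corresponding bound in (8). Since $\Pi F\Pi=0$,
$$Y=W_2^{\rm h}FW_1F+W_2^{\rm v}FW_1^{\rm h}F .$$
Thus (8) gives $\|Y\|\le1/4$ and $\|Y\|_{\rm tr}\le\frac12\sum_{k>L}|o_k|$.

The $o_k$ with $k>L$ are independent, and each is an average of $2\cdot4^k$ uniform signs. Hence $\mathbb Eo_k^2\le4^{-k}$ and $\mathbb Ee^{2n|o_k|}\le2e^{2n^24^{-k}}\le4$. The inequality $e^z\le1+ze^z$ and Cauchy–Schwarz give $\mathbb Ee^{n|o_k|}\le1+2n2^{-k}$. Combining this with (9),
$$\big\|\mathbb E_s\rho[C_{t,s}]^{\otimes n}-\rho[\bar C_t]^{\otimes n}\big\|_{\rm tr}^2\le\prod_{k>L}(1+2n2^{-k})-1\le e^{1/50}-1<0.15^2. \tag{10}$$

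*The visible cells look the same.* By Lemma 3.6,
$$\|\bar C_1-\bar C_0\|_F\le|f(J_1)-f(J_0)|_*\sum_{k\le L}4^k\le3e^{-\lambda}(4j+1)4^{-j}.$$
Apply Lemma 3.7 with $\bar C=\bar C_0$ and $C=C'=\bar C_1$. By (8), $\|X\|\le1/4$ and $\|X\|_{\rm tr}\le4e^\lambda\|\bar C_1-\bar C_0\|_F^2$. Since $n\le8^j/100$ and $(4j+1)^22^{-j}\le22$, we get $2n\|X\|_{\rm tr}\le16e^{-\lambda}\le1/50$. Therefore
$$\big\|\rho[\bar C_1]^{\otimes n}-\rho[\bar C_0]^{\otimes n}\big\|_{\rm tr}<0.15 . \tag{11}$$

By (10) and (11), the two averaged $n$-copy states differ by less than $0.45$ in trace norm. With a uniform prior on $t$, every measurement identifies $t$ with probability at most $\frac12+\frac{0.45}4<\frac23$. This proves (a). ∎

#### 3.2.2 Proof of Theorem 3.4(b)

This is the usual argument with one planted coordinate. Compare $h=\frac\lambda2I$ with a uniformly chosen member of $\{\frac\lambda2I+3\varepsilon e_ie_i^*:1\le i\le m\}$. All these models lie in $\mathcal F_\lambda$.

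Their states are diagonal in the occupation basis, so the problem is classical, with independent geometric or Bernoulli coordinates. For one mode, the $\chi^2$-divergence of the shifted law from the unshifted law is at most $C_\lambda\varepsilon^2$. For $n$ copies, the divergence of the mixture from the null is therefore at most
$$\frac{(1+C_\lambda\varepsilon^2)^n-1}{m}.$$
A successful estimator forces total variation distance at least $1/3$, and hence divergence at least $4/9$. It follows that $n\ge\log(1+4m/9)/(C_\lambda\varepsilon^2)$. ∎

## 4 Discussion

Take $m=\lceil\varepsilon^{-\lambda/150}\rceil$ in Theorem 3.4(a) and let $\varepsilon\to0$. Together with Theorems 3.1 and 3.4(b), this gives, for every $\lambda>0$,
$$\max\Big\{2,\frac{\lambda}{400}\Big\}\le p(\lambda)\le\begin{cases}2\max\{1,\lambda/\pi\}&\text{for bosons,}\\4\max\{1,\lambda/\pi\}&\text{for fermions.}\end{cases}$$
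This choice of $m$ is polynomial in $1/\varepsilon$, so a factor $m^{o(1)}$ cannot lower the exponent. Theorem 1.1 follows.

More generally, for $\lambda\ge35$ the sample complexity lies between two absolute powers of
$$\min\{\varepsilon^{-\lambda},\,m/\varepsilon\}\cdot\log 2m,$$
up to factors depending on $\lambda$ and $E$. For bosons with $\lambda<\pi$ and $\varepsilon\le\lambda/6$, it is exactly of order $\varepsilon^{-2}\log2m$.

The hard instances have no squeezing or pairing terms, and $h$ has condition number at most $5/3$. Their difficulty comes from the many weak couplings that bounded width permits. They also show that, at large fixed width, a bound that is nearly quadratic in $1/\varepsilon$ and logarithmic in $m$ must grow at least polynomially with the degree.

Three questions remain. Our constants in the exponent do not match, and we do not know whether $\pi$ is the exact width at which the parametric rate is lost. For fermions at small width, the exponent is determined only to lie in $[2,4]$. Finally, the lower bound uses quadratic Hamiltonians of unbounded degree. It does not apply to bounded-degree systems, and we have not proved an analogue for two-local qubit Hamiltonians.

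## A Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 3.2

For every vector $z$,
$$2\operatorname{Re}b^*z-z^*Bz=b^*B^{-1}b-(z-y_0)^*B(z-y_0).$$
Hence $0\le b^*B^{-1}b-q_R(B,b)\le(y-y_0)^*B(y-y_0)$. On the feasible set, replacing $B$ by $\tilde B$ changes the objective by at most $R^2|\tilde B-B|_\infty$. The maximum changes by no more than that. ∎

### A.2 Proof of Lemma 3.3

Since $\varphi_{-t}(x)=-\varphi_t(-x)$, we may assume that $t=\tanh(u/2)$ with $u\ge0$. Then
$$\varphi_t(x)=\frac{\cosh(u/2)\sinh(x/2)}{\cosh((x-u)/2)}=\frac{(1+e^{-u})\,e^{x/2}\sinh(x/2)}{1+e^{x-u}}.$$
If $\|K\|_w\le\lambda$, power series give $\|e^{zK}\|_w\le e^{|z|\lambda}$ and $\|\sinh(K/2)\|_w\le e^{\lambda/2}/2$.

If $u\ge\lambda+1$, take $\psi=\varphi_t$. We have $\|e^{K-uI}\|_w\le e^{-1}$, so a Neumann series gives $\|\psi(K)\|_w\le e^\lambda/(1-e^{-1})\le4e^\lambda$.

If $u<\lambda+1$, use the Fourier identity
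$$\frac1{\cosh(y/2)}=\int_{\mathbb R}\frac{e^{isy}}{\cosh\pi s}\,ds\qquad(y\in\mathbb R)$$
and define
$$\psi(x)=\cosh(u/2)\sinh(x/2)\int_{-S}^S\frac{e^{is(x-u)}}{\cosh\pi s}\,ds .$$
Now $\cosh(u/2)\le e^{(\lambda+1)/2}$ and $1/\cosh\pi s\le2e^{-\pi|s|}$. Therefore
$$\|\psi(K)\|_w\le2\sqrt e\,e^\lambda\int_0^Se^{(\lambda-\pi)s}ds\le4e^\lambda\Lambda_S .$$
For real $x$, the omitted part of the integral has modulus at most $\frac4\pi e^{-\pi S}$. The second claim follows because $4\sqrt e/\pi<3$. ∎

### A.3 Proof of Lemma 3.5

Let $a$ be the truncated lowering matrix, defined by $ae_0=0$ and $ae_k=\sqrt k\,e_{k-1}$ for $1\le k\le N$. Then
$$[a,a^*]=I-(N+1)e_Ne_N^*.$$
The Hermitian matrices $a+a^*$ and $i(a^*-a)$ are tridiagonal, with zero diagonal and entries of modulus at most $\sqrt N$. Each has operator norm at most $2\sqrt N$ and $\|\cdot\|_*$ norm at most $\frac52\sqrt N$. Their commutator is $2i[a,a^*]$.

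Set
$$\kappa=\frac{2(\nu-1)}{5\sqrt N},\qquad J_0=4\nu I+\kappa(a+a^*),\qquad D=\frac{i\pi}{\kappa}(a^*-a).$$
The claims about $J_0$ are immediate. Moreover,
$$[J_0,D]=2\pi i\big(I-(N+1)e_Ne_N^*\big),\qquad\|D\|_*\le d:=\frac{25\pi N}{4(\nu-1)},\qquad\|D\|\le\frac{5\pi N}{\nu-1}.$$

Let $P=\theta e^{-d}e^D$. Then $\|P\|_*\le\theta$ and $P\succeq\theta e^{-d-\|D\|}I\succeq\eta I$. The identity $[J_0,e^D]=\int_0^1e^{rD}[J_0,D]e^{(1-r)D}dr$ gives
$$[J_0,P]-2\pi iP=-2\pi i(N+1)\,\theta e^{-d}\int_0^1e^{rD}e_Ne_N^*e^{(1-r)D}\,dr .$$
Since $|e_Ne_N^*|_*=4^{-N}$, the last claim follows from (6). ∎

### A.4 Proof of Lemma 3.6

Starting from $J_0$, solve the following differential equation on Hermitian matrices:
$$\dot J_t=M_tPM_t,\qquad M_t=e^{J_t}+\sigma I .$$
As long as $\|J_t-J_0\|_*\le1$, we have $\|J_t\|_*\le\lambda$ and $\|M_t\|_*\le2e^\lambda$. Hence $\|\dot J_t\|_*\le4e^{2\lambda}\theta=1/2$. The solution therefore exists on $[0,1]$ and satisfies $\|J_t-J_0\|_*\le1/2$ there.

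The spectrum of $J_t$ stays in $[3\nu,5\nu]$, so $M_t\succeq I$ and $\dot J_t\succeq\eta M_t^2\succeq\eta I$. This proves the first two claims.

Define the residual $\Xi_t=[J_t,P]-2\pi iP$. For fixed $t$, the function $G(r)=e^{rJ_t}Pe^{(1-r)J_t}$ satisfies
$$G'(r)=2\pi i\,G(r)+e^{rJ_t}\Xi_te^{(1-r)J_t}.$$
Variation of constants and (6) give
$$|G(r)-e^{2\pi ir}G(0)|_*\le e^\lambda|\Xi_t|_*\qquad(0\le r\le1).$$
We use this once at $r=1$, and once integrated over $r$, where $\int_0^1e^{2\pi ir}dr=0$. With $\Phi_t=\int_0^1G(r)\,dr$, the two conclusions are
$$|[M_t,P]|_*\le e^\lambda|\Xi_t|_*,\qquad|\Phi_t|_*\le e^\lambda|\Xi_t|_*. \tag{12}$$

The residual stays small along the flow. Indeed,
$$\dot\Xi_t=[M_tPM_t,P]=M_tP[M_t,P]+[M_t,P]PM_t,$$
so (6) and (12) give $|\dot\Xi_t|_*\le4e^{2\lambda}\theta\,|\Xi_t|_*=\frac12|\Xi_t|_*$. By Gronwall's inequality, $|\Xi_t|_*\le2|\Xi_0|_*$ on $[0,1]$.

Finally, $M_t$ commutes with $J_t$, so Duhamel's formula gives
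$$\dot M_t=\int_0^1e^{rJ_t}M_tPM_te^{(1-r)J_t}\,dr=M_t\Phi_tM_t .$$
Since $f(J_t)=M_t^{-1}$, it follows that $\frac d{dt}f(J_t)=-\Phi_t$. The factors $M_t^{-1}$, whose $\|\cdot\|_*$ norm we do not control, have cancelled exactly. By (12) and Lemma 3.5,
$$|f(J_1)-f(J_0)|_*\le2e^\lambda|\Xi_0|_*\le\frac\pi2\,e^{-\lambda}(N+1)4^{-N}.\qquad∎$$

### A.5 Proof of Lemma 3.7

Let $\mathfrak F(T)$ be the second quantization of an $m\times m$ matrix $T$. It acts as $T^{\otimes k}$ on the symmetric (bosons) or antisymmetric (fermions) $k$-particle subspace. The map $\mathfrak F$ respects products and adjoints. For $\|T\|<1$, the operator $\mathfrak F(T)$ is trace class, and $\operatorname{tr}\mathfrak F(T)=\det(I+\sigma T)^\sigma$ [9]. Consequently,
$$\rho[C]=\det(I-\sigma C)^\sigma\,\mathfrak F(T),\qquad T=C(I-\sigma C)^{-1}=e^{-h}.$$

Define $T'$ and $\bar T$ in the same way from $C'$ and $\bar C$. Write $\bar\rho=\rho[\bar C]$ and
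$$\Psi_C=\det(I-\sigma C)^\sigma\det(I-\sigma\bar C)^{-\sigma/2}\,\mathfrak F(\bar T^{-1/2}T).$$
This operator is Hilbert–Schmidt, because $\|\bar T^{-1/2}T\|\le e^{5\nu/2-3\nu}<1$. It satisfies $\bar\rho^{1/2}\Psi_C=\rho[C]$ and $\Psi_{\bar C}=\bar\rho^{1/2}$. In particular, $\operatorname{tr}\Psi_{\bar C}^*\Psi_C=1$. Since $\|\bar\rho^{1/2}\|_F=1$, the Cauchy–Schwarz inequality gives
$$\big\|\mathbb E\rho[C]^{\otimes n}-\bar\rho^{\otimes n}\big\|_{\rm tr}^2\le\big\|\mathbb E\Psi_C^{\otimes n}-\Psi_{\bar C}^{\otimes n}\big\|_F^2=\mathbb E\,(\operatorname{tr}\Psi_C^*\Psi_{C'})^n-1 .$$

By the trace formula,
$$\operatorname{tr}\Psi_C^*\Psi_{C'}=\left(\frac{\det\big[(I-\sigma C)(I+\sigma T\bar T^{-1}T')(I-\sigma C')\big]}{\det(I-\sigma\bar C)}\right)^{\sigma}.$$
Using $\bar T^{-1}=\bar C^{-1}-\sigma I$, the matrix in the numerator equals
$$I-\sigma C-\sigma C'+\sigma C\bar C^{-1}C'=I-\sigma\bar C+\sigma(C-\bar C)\bar C^{-1}(C'-\bar C).$$
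Thus $\operatorname{tr}\Psi_C^*\Psi_{C'}=\det(I+\sigma X)^\sigma$. Taking absolute values inside the expectation completes the proof. ∎
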